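\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\B}{\mathrm B}
\newcommand{\tx}{\tilde x}

\title{Covariate Domination in Enriched Dirichlet Process Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The enriched Dirichlet process mixture (EDPM) nests covariate clusters inside response clusters, so that a complicated covariate distribution need not break a simple regression into many pieces. We show that nesting alone does not achieve this, and that the outcome depends on the prior for the inner concentration parameters. With a fixed inner concentration and a regular response kernel, each response cluster holds only logarithmically many covariate clusters under the posterior, whatever the covariates. The EDPM then inherits a curse of dimensionality. For a linear regression with $p$ covariates uniform on a simplex and $p$ large, its average prediction regret is $n^{-\Theta(1/p)}$, and logarithmic truncation levels give a posterior that is asymptotically singular to the exact one. Two gamma hyperpriors in current use still let the covariates force about $n^{2/3}$ and $n$ response clusters. In contrast, independent hyperpriors with polynomial tails limit this number to a power of $\log n$ for every covariate array, kernel and dimension, and they restore the parametric regret up to logarithms. The change adds one conjugate update to the blocked Gibbs sampler.

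\medskip\noindent Keywords: Bayesian nonparametrics, nested partitions, posterior contraction, truncation
\end{abstract}

\section{Introduction}

A Dirichlet process mixture (DPM) for a response $Y$ and covariates $X$ yields a flexible regression of $Y$ on $X$ \cite{muller}. Its weakness is that every cluster needed to fit $X$ receives its own regression, estimated from that cluster alone. Wade et al.\ \cite{wade14} proposed the enriched Dirichlet process mixture (EDPM) as a remedy: many covariate clusters may now share one regression. The model has since been used for causal inference \cite{roy} and mixtures of experts \cite{gadd}, and Burns and Daniels \cite{burns} gave a truncation approximation that lets it be fitted in standard software.

The EDPM permits many covariate clusters to share a regression. In this paper we ask whether its posterior actually makes them do so. We prove that under three specifications in current use it can fail to, even when one regression is exactly right. We then give a specification under which it does so for all covariates.

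\subsection{Enriched Dirichlet Process}

The square-breaking construction \cite{wade11} is
\[
P=\sum_{k\ge1}\sum_{j\ge1}p^\theta_kp^\psi_{j|k}\,\delta_{\theta^*_k,\psi^*_{j|k}},\qquad
p_k^\theta=V^\theta_k\prod_{l<k}(1-V^\theta_l),\qquad
p^\psi_{j|k}=V^\psi_{j|k}\prod_{l<j}(1-V^\psi_{l|k}),
\]
with independent $V^\theta_k\sim Beta(1,\alpha)$, $V^\psi_{j|k}\sim Beta(1,\gamma_k)$, $\theta^*_k\sim P_{0\theta}$ and $\psi^*_{j|k}\sim P_{0\psi}$. Our $\alpha$ and $\gamma_k$ are the $\alpha^\theta$ and $\alpha_k^{\psi|\theta}$ of \cite{burns}. Observation $i\le n$ has labels $(K_i,J_i)=(k,j)$ with probability $p_k^\theta p^\psi_{j|k}$, and then has density $f_y(y_i|x_i,\theta_k^*)f_x(x_i|\psi^*_{j|k})$. We write $\Pi$ for the joint law of parameters, labels and data, and $m$ for marginal densities of the data under $\Pi$.

Throughout, $\alpha$ is fixed or has a gamma prior. We consider four specifications of the inner concentrations.
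\begin{itemize}
\item[(F)] $\gamma_k=\gamma$ is \emph{fixed}, as in Theorem 1 of \cite{burns}.
\item[(S)] $\gamma_k=\gamma$ is \emph{shared} and has a gamma prior, as in \cite{roy}.
\item[(G)] $\alpha,\gamma_1,\gamma_2,\ldots$ are independent $Gamma(1,1)$, as in the simulations of \cite{burns}.
\item[(H)] The $\gamma_k$ are independent with a \emph{heavy-tailed} law $H$: for some $c,\kappa>0$, $H([g,g+1])\ge cg^{-\kappa}$ for all $g\ge1$.
\end{itemize}

The labels define a partition $\cS$ of $\{1,\ldots,n\}$ into $k_\theta$ $\theta$-clusters and a finer partition $\cT$ into $k_\psi$ $\psi$-clusters. A cluster $S\in\cS$ has parameter $\theta_S$ and contains $k_S$ $\psi$-clusters. Put $m_y(S)=\int\prod_{i\in S}f_y(y_i|x_i,\theta)\,dP_{0\theta}$, define $m_x(T)$ likewise, and assume both are positive and finite. Ewens' formula at the two levels gives, as in \cite{wade14},
\begin{gather}
\Pi(\cS,\cT|\by,\bx)\propto\nu(k_\theta)\prod_{S\in\cS}b(S)m_y(S)\prod_{T\in\cT}\Gamma(|T|)m_x(T),\label{post}\\
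\nu(q)=E\frac{\alpha^q}{(\alpha)_n},\qquad b(S)=\int\gamma^{k_S}\B(|S|,\gamma)\,H(d\gamma).\nonumber
\end{gather}
Here $(\alpha)_n$ is the rising factorial, $\B$ is the beta function, and $H$ is the law of $\gamma_k$. Under (S) one takes $H=\delta_\gamma$ and averages the right side of \eqref{post} over $\gamma$. With $m_y$ and $m_x$ deleted, the right side is exactly the prior probability.

\subsection{Truncation and Posterior Asymptotics}

Following Ishwaran and James \cite{ij}, Burns and Daniels \cite{burns} set $V_N^\theta=V^\psi_{M|k}=1$. Their error bounds suggest $N$ and $M$ of order $\log n$. Bhadra and Daniels \cite{bhadra} let $M$ vary with $k$. Both papers average the posterior error over data drawn from the prior. For an ordinary DPM with data from a finite location mixture, Ascolani \cite{ascolani} proves that a logarithmic truncation level also reproduces the posterior clustering. Chandra et al.\ \cite{chandra} show that for fixed $n$ and growing dimension the partition of a Gaussian mixture can degenerate to singletons. The case for the EDPM in \cite{wade14} is made through predictive equations and examples. We know of no earlier result on the posterior growth of $k_\theta$, or on whether enrichment frees the regression rate from the covariates.

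Section 2 treats a fixed inner concentration, Section 3 the gamma hyperpriors, and Section 4 the heavy-tailed hyperprior. Section 5 discusses limitations. Proofs are collected in Appendix A and the modified sampler in Appendix B.

\section{Fixed Inner Concentration}

We take $n\ge3$. The positive constants $c,C$ depend only on the priors for $\alpha$ and $\gamma_k$. In statements about the normal model they may also depend on $p$, the base measure, the true coefficients and a bound on the covariates. We write $a\lessapprox b$ for $a\le Cb\log^Cn$.

The response enters our bounds through the cost of locating one regression parameter,
\[
\lambda(\theta)=1-\log P_{0\theta}\{\theta':f_y(y_i|x_i,\theta')\ge e^{-1/n}f_y(y_i|x_i,\theta)\text{ for all }i\},\qquad\Lambda=\sup_\theta\lambda(\theta).
\]
Suppose that $\theta$ ranges over a convex body in $\mathbb R^d$, the prior density is bounded below, and the log kernels have Lipschitz constants polynomial in $n$. Then $\Lambda=O(d\log n)$.

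Under (F) the powers of $\gamma$ in \eqref{post} multiply to $\gamma^{k_\psi}$, which does not depend on $\cS$. So the prior gives no reward for gathering many $\psi$-clusters in one $\theta$-cluster, while the number of ways to separate them is exponential.

\begin{theorem}\label{capacity}
Under (F), for any kernels, any data and any $\epsilon>0$,
\[
E\Big[\prod_{S\in\cS}\big\{1+\epsilon\,2^{k_S}e^{-\lambda(\theta_S)}\big\}\,\Big|\,\by,\bx\Big]\le\exp\{C\epsilon n^3(e^2n)^\gamma\},
\]
where $C$ does not depend on $\gamma$. In particular, with posterior probability at least $1-1/n$,
\begin{equation}\label{cap}
k_S\le C\{\lambda(\theta_S)+(1+\gamma)\log n\}\quad\text{for every }S\in\cS .
\end{equation}
Both statements also hold conditionally on $\cT$.
\end{theorem}

Hence $k_\theta\ge ck_\psi/(\Lambda+\log n)$. A DPM has $k_\theta=k_\psi$, so for a regular kernel enrichment improves the ratio by at most a logarithmic factor. The same inequality justifies the inner truncation for each individual data set. Let $D$ denote total variation distance.

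\begin{corollary}\label{inner}
Under (F), let $\Pi_M$ be the model with only the inner sticks truncated, at level $M$. For any kernels and any data,
\[
D\{\Pi_M(\mathbf K,\mathbf J|\by,\bx),\Pi(\mathbf K,\mathbf J|\by,\bx)\}\le n^Ce^{\Lambda}z^{-M},\qquad z=\min\{2,1+1/(2\gamma)\}.
\]
\end{corollary}

The complexity of the covariates must therefore be carried by the outer level. To measure the cost, consider the \emph{normal model} of \cite[Section 3]{burns}. The kernel $f_x$ is a product of $N(\mu_l,\tau_l)$ densities, $l=1,\ldots,p$, with independent conjugate normal-inverse-gamma priors. The kernel $f_y$ is $N(\tx^T\beta,\tau)$, where $\tx=(1,x^T)^T$ and $\beta|\tau$ is normal with a fixed mean and covariance $\tau\mathbf C_y^{-1}$. Either $\tau$ is inverse gamma or $\tau=1$ is known.

We take the truth most favourable to enrichment, a single linear regression:
\begin{equation}\label{truth}
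y_i=\tx_i^T\beta_0+\varepsilon_i,\qquad\varepsilon_i|\bx\stackrel{iid}{\sim}N(0,1),\qquad\theta_0=(\beta_0,1).
\end{equation}
An event holds \emph{a posteriori} if its posterior probability tends to one in probability under the truth. With $w_k(x)=\Pi(K_i=k|x_i=x,P)$, the regression function is $E(Y|x,P)=\sum_kw_k(x)\tx^T\beta_k^*$. We use two criteria,
\[
\ell_n=\frac1n\sum_{i=1}^n\{E(Y|x_i,P)-\tx_i^T\beta_0\}^2,\qquad
R_n(\theta)=\sum_{i=1}^n\log\frac{f_y(y_i|x_i,\theta)}{m(y_i|y_1,\ldots,y_{i-1},\bx)}.
\]
The first is the loss of a posterior draw. The second is the regret of the posterior predictive density when the responses are predicted in turn, given all covariates. Bayesian linear regression has $\ell_n$ of order $1/n$ and $R_n(\theta_0)/n$ of order $(\log n)/n$.

\begin{theorem}\label{curse}
Consider the normal model under (F), with $p\ge2$ fixed. Let \eqref{truth} hold, with the $x_i$ independent and uniform on $\mathcal X=\{x\in[0,\infty)^p:\sum_lx_l\le1\}$. Then a posteriori
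\[
k_\theta\gtrapprox n^{1-8/(p+3)},\qquad
\ell_n\gtrapprox\begin{cases}n^{-9/(p+3)}&\text{if $\tau$ is known},\\ n^{-13/(p+3)}&\text{if $\tau$ is unknown}.\end{cases}
\]
If $\tau$ is known and $p\ge14$, then with probability tending to one
\[
n^{-16/(p+3)}\lessapprox R_n(\theta_0)/n\lessapprox n^{-1/(p+3)}.
\]
\end{theorem}

Thus the EDPM learns a linear regression at a rate whose exponent is of order $1/p$. The theorem also applies to truncation, because a truncated model has $k_\theta\le N$. If $p\ge6$ and $N$ is at most a power of $\log n$, the total variation distance between the truncated and exact posteriors of $(\mathbf K,\mathbf J)$ tends to one, however large $M$ is. This is compatible with \cite{burns,bhadra}, whose bounds concern data drawn from the prior.

\section{Gamma Hyperpriors}

A hyperprior lets $\gamma$ grow and so relaxes \eqref{cap}. Under an exponential tail, however, opening new $\theta$-clusters can still be cheaper than raising $\gamma$. Let $\cT_0$ be the partition into singletons.

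\begin{theorem}\label{gamma}
(a) Under (S), for any kernels and any data, with posterior probability at least $1-2/n$,
\[
k_\theta^2\ge\frac{c\,k_\psi}{(\Lambda+\log n)\log n}.
\]
(b) Under (G), take the normal response kernel with known $\tau$ and bounded regressors, and let \eqref{truth} hold. Then $\Pi(k_\theta\ge cn|\cT=\cT_0,\by,\bx)\to1$ in probability. Also $\Pi(k_\theta\ge cn|\cT=\cT_0)\to1$.
\end{theorem}

The conditioning in (b) describes a limit of many covariates. Append covariates that do not enter $f_y$, with independent entries drawn from the prior predictive law of one normal coordinate. As their number grows with $n$ fixed, the posterior of $\cT$ concentrates on $\cT_0$, by the law of large numbers applied to the log marginal likelihood ratios. Under (G), pure noise can therefore split one linear regression into order $n$ pieces. Part (a) gives polynomial fragmentation already with two covariates.

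\begin{corollary}\label{compact}
In the setting of Theorem \ref{curse}, restrict $P_{0\theta}$ to a compact convex neighbourhood of $\theta_0$. Then a posteriori $k_\theta\gtrapprox n^{(p-1)/(p+3)}$ under (F), and $k_\theta\gtrapprox n^{(p-1)/(2p+6)}$ under (S).
\end{corollary}

\section{A Heavy-Tailed Hyperprior}

The next theorem limits the influence that any covariates can have on $k_\theta$. Its constants do not depend on $p$, $f_x$, $P_{0\psi}$ or $\bx$.

\begin{theorem}\label{protect}
Let $\Delta=C\log^3n$ under (H) and $\Delta=Cn^{2/3}\log^3n$ under (S). For every $\cT$, $\bx$ and $q$,
\begin{equation}\label{dom}
\Pi(k_\theta=q|\cT)\le e^\Delta\,\Pi(k_\theta=q),\qquad\Pi(k_\theta\ge q|\bx)\le Ce^{\Delta-cq/\log n}.
\end{equation}
The exponent $2/3$ is sharp: under (S), $\Pi(k_\theta\ge cn^{2/3}/\log^6n\,|\,\cT=\cT_0)\to1$.
\end{theorem}

This gives a regret bound with no assumption on how the data arose.

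\begin{corollary}\label{regret}
Under (H), for any kernels, any data and any $\theta$, $R_n(\theta)\le C\lambda(\theta)\log^4n$.
\end{corollary}

It also removes each failure in Theorem \ref{curse}.

\begin{corollary}\label{rate}
Consider the normal model under (H). Let \eqref{truth} hold, with arbitrary $x_i$ in a fixed bounded set. Then $R_n(\theta_0)/n\le C(\log^5n)/n$ with probability tending to one, and $k_\theta\le C\log^6n$ a posteriori. If $\tau$ is known, $\ell_n\lessapprox n^{-1/2}$ a posteriori. If $\alpha$ is fixed, truncating only the outer sticks at $N\ge C\log^6n$ changes the posterior of $(\mathbf K,\mathbf J)$ by a total variation distance that tends to zero in probability.
\end{corollary}

The bounds on $R_n$ and $k_\theta$ also hold for the restricted prior of Corollary \ref{compact}. Table \ref{tab} compares the four specifications.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
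\toprule
Inner concentration & Given the worst $\cT$ alone & Example of Corollary \ref{compact}\\
\midrule
(F) fixed & $n$ & at least $n^{(p-1)/(p+3)}$\\
(S) shared gamma & $n^{2/3}$ & at least $n^{(p-1)/(2p+6)}$\\
(G) separate gammas & $n$ & not determined\\
(H) separate, heavy-tailed & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Number of $\theta$-clusters, up to powers of $\log n$.}\label{tab}
\end{table}

\section{Discussion}

Whether an EDPM keeps the covariates from fragmenting the regression depends on the hyperprior for its inner concentrations. Under (F) a logarithmic $M$ suffices, but $N$ may have to be a power of $n$. Under (H), in the setting of Corollary \ref{rate}, a polylogarithmic $N$ suffices and the inner level absorbs the covariates, as the model intends.

These results agree with the gains reported in small samples. A $\theta$-cluster may hold order $d\log n$ $\psi$-clusters, and when $n=200$ that can be all of them.

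Several questions remain. We do not claim that the numerators $8,9,13,16$ in Theorem \ref{curse} or the rate $n^{-1/2}$ in Corollary \ref{rate} are sharp. Our upper bound on $\ell_n$ and lower bound on $R_n$ assume a known error variance. We have not determined the behaviour of (G) for a fixed covariate density. Corollary \ref{regret} compares the EDPM with a single regression, and not with a covariate-dependent mixture of regressions. Finally, all results use a product base measure.

\begin{thebibliography}{99}\small
\bibitem{ascolani} F. Ascolani. Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109, 2026.
\bibitem{bhadra} S. Bhadra and M. J. Daniels. Variational Bayes and truncation approximations for enriched Dirichlet process mixtures. arXiv:2603.12427, 2026.
\bibitem{bbl} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375, 2005.
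\bibitem{burns} N. Burns and M. J. Daniels. Truncation approximation for enriched Dirichlet process mixture models. arXiv:2305.01631, 2023.
\bibitem{chandra} N. K. Chandra, A. Canale and D. B. Dunson. Escaping the curse of dimensionality in Bayesian model-based clustering. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{gadd} C. Gadd, S. Wade and A. Boukouvalas. Enriched mixtures of Gaussian process experts. arXiv:1905.12969, 2019.
\bibitem{gv01} S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.}, 29:1233--1263, 2001.
\bibitem{gv17} S. Ghosal and A. van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.
\bibitem{ij} H. Ishwaran and L. F. James. Approximate Dirichlet process computing in finite normal mixtures. \emph{J. Comput. Graph. Statist.}, 11:508--532, 2002.
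\bibitem{jlp} L. F. James, A. Lijoi and I. Pr\"unster. Posterior analysis for normalized random measures with independent increments. \emph{Scand. J. Stat.}, 36:76--97, 2009.
\bibitem{lp} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{mh} J. W. Miller and M. T. Harrison. Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{J. Mach. Learn. Res.}, 15:3333--3370, 2014.
\bibitem{muller} P. M\"uller, A. Erkanli and M. West. Bayesian curve fitting using multivariate normal mixtures. \emph{Biometrika}, 83:67--79, 1996.
\bibitem{roy} J. Roy et al. Bayesian nonparametric generative models for causal inference with missing at random covariates. \emph{Biometrics}, 74:1193--1202, 2018.
\bibitem{wade14} S. Wade, D. B. Dunson, S. Petrone and L. Trippa. Improving prediction from Dirichlet process mixtures via enrichment. \emph{J. Mach. Learn. Res.}, 15:1041--1071, 2014.
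\bibitem{wade11} S. Wade, S. Mongelluzzo and S. Petrone. An enriched conjugate prior for Bayesian nonparametric inference. \emph{Bayesian Anal.}, 6:359--386, 2011.
\end{thebibliography}

\section*{Appendix A. Proofs}

We begin with elementary bounds. The definition of $\lambda$ gives, for every $S$ and $\theta$,
\begin{equation}\label{occam}
m_y(S)\ge e^{-\lambda(\theta)}\prod_{i\in S}f_y(y_i|x_i,\theta).
\end{equation}
Let $S$ be the disjoint union of $S'$ and $S''$. Apply \eqref{occam} to $S'$ inside the integral defining $m_y(S'')$ to get
\begin{equation}\label{split}
m_y(S')m_y(S'')\ge m_y(S)\,E[e^{-\lambda(\theta_S)}|\cS,\by,\bx].
\end{equation}
Integrating $u^{s-1}(1-u)^{g}$ over $(0,v)$ gives
\begin{equation}\label{beta}
v^s(1-v)^g\le n\,\B(s,g),\qquad 1\le s\le n,\quad g>0,\quad 0<v<1.
\end{equation}
Finally,
\begin{equation}\label{nu}
\nu(q+1)\ge c\,\nu(q)/\log n,\qquad n!\,\nu(q)\ge n^{-Cq}.
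\end{equation}
For fixed $\alpha$ the ratio $\nu(q+1)/\nu(q)$ is $\alpha$. For a gamma prior with shape $a_1$ and rate $a_2$, it is the mean of the $Gamma(a_1,a_2+\log(en))$ law tilted by $(en)^\alpha\alpha^q/(\alpha)_n$. That function increases in $\alpha$, so the mean is at least $a_1/(a_2+\log(en))$. The second inequality follows from the first and $n!\,\nu(1)\ge E(en)^{-\alpha}$.

\begin{lemma}\label{gaps}
Draw at most $n$ labels from stick-breaking weights with $Beta(1,g)$ sticks, and put $z=\min\{2,1+1/(2g)\}$. Given the induced partition, with $k$ blocks, the largest label $J$ satisfies $Ez^{J-k}\le2n$.
\end{lemma}

\begin{proof}
A label vector with $c_j$ labels equal to $j$ and $r_j$ labels above $j$ has probability $\prod_jE\{V^{c_j}(1-V)^{r_j}\}$. An empty stick contributes $g/(g+r_j)$. Given the partition and the order of its blocks, the $k$ runs of empty sticks are therefore independent and geometric, with ratios $g/(g+r)$ for distinct $r\in\{1,\ldots,n\}$. Each has generating function $r/\{r-g(z-1)\}\le r/(r-1/2)$ at $z$, and $\prod_{r\le n}r/(r-1/2)\le2n$.
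\end{proof}

Given the partitions and concentrations, the labels are independent of the data. So Lemma \ref{gaps} also applies under the posterior.

\begin{proof}[Proof of Theorem \ref{capacity}]
Comparing a partition with its refinements is the method of Miller and Harrison \cite{mh}, who split off single observations. We use all splits that leave $\cT$ intact. A cluster $S$ has $2^{k_S-1}-1$ such unordered splits $\{S',S''\}$. For each one, $\B(|S'|,\gamma)\ge\B(|S|,\gamma)$ and
\[
\B(|S''|,\gamma)\ge\B(n,\gamma)=\gamma^{-1}\prod_{i=1}^{n-1}(1+\gamma/i)^{-1}\ge(e^2n)^{-\gamma}.
\]
Fix $\cT$, and let $\pi$ and $E_\pi$ refer to the posterior given $\cT$. Let $\cS'$ arise by splitting distinct clusters $S_1,\ldots,S_r$ of $\cS$. The $\theta_S$ are independent given $\cS$, so \eqref{post}, \eqref{split} and \eqref{nu} give
\[
\pi(\cS)\,E_\pi\Big[\prod_{l\le r}e^{-\lambda(\theta_{S_l})}\Big|\cS\Big]\le A^r\pi(\cS'),\qquad A=C(e^2n)^\gamma\log n.
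\]
The partition $\cS$ and the splits are recovered from $\cS'$ and a set of $r$ pairs of its blocks. There are at most $\binom n2^r/r!$ such sets. Expanding the product,
\[
E_\pi\prod_S\{1+2\epsilon(2^{k_S-1}-1)e^{-\lambda(\theta_S)}\}\le\sum_{r\ge0}\frac{(\epsilon An^2)^r}{r!}=e^{\epsilon An^2}.
\]
The product in the theorem is at most $(1+2\epsilon)^n$ times this one, which proves the first claim. Letting $\epsilon\downarrow0$ gives $E_\pi\sum_S2^{k_S}e^{-\lambda(\theta_S)}\le Cn^3(e^2n)^\gamma$, and Markov's inequality gives \eqref{cap}. Now average over $\cT$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{inner}]
The two models have the same likelihood given the labels. So the truncated posterior has density proportional to $F=\prod_SF_S$ with respect to the exact one, where $F_S$ is the ratio of the prior probabilities of the inner labels in $S$. Let $J_S$ be the largest of these labels. Then $F_S=1$ if $J_S<M$, and $F_S=0$ if $J_S>M$. If $J_S=M$, then $1\le F_S\le1/EV^n\le(en)^\gamma$, where $V\sim Beta(1,\gamma)$. With posterior expectations, the distance is at most
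\[
E|F-1|\le E\prod_S\{1+(en)^\gamma1(J_S\ge M)\}-1\le E\prod_S\{1+2n(en)^\gamma z^{-M}2^{k_S}\}-1 .
\]
The last step uses Lemma \ref{gaps} and the conditional independence of the $J_S$. Apply Theorem \ref{capacity} with $\epsilon=2n(en)^\gamma z^{-M}e^\Lambda$, and use $\min(1,e^u-1)\le2u$.
\end{proof}

The next proof needs three standard facts. The first is the remaining mass principle (see \cite[Chapter 8]{gv17}). Let $f_0$ and $E_0$ denote the true density and expectation. If $m(\by,\bx)\ge e^{-\eta}f_0(\by,\bx)$ on a set $\Omega$ of data, Bayes' formula gives
\begin{equation}\label{transfer}
E_0[1_\Omega\Pi(A|\by,\bx)]\le e^\eta\,\Pi(A\cap\Omega)
\end{equation}
for any event $A$ involving parameters, labels and data. The same holds conditionally on $\bx$.

Second, a Gaussian vector $Z$ with any mean and covariance $\Sigma$ has $Ee^{-s\|Z\|^2}\le(1+2s\operatorname{tr}\Sigma)^{-1/2}$ for $s>0$. Taking $s=1/(2\epsilon\operatorname{tr}\Sigma)$ gives
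\begin{equation}\label{small}
\Pr(\|Z\|^2\le\epsilon\operatorname{tr}\Sigma)\le\sqrt{e\epsilon}.
\end{equation}

Third, let $\tau=1$ be known. Put $\varepsilon_i=y_i-\tx_i^T\beta_0$, $\delta_{ik}=\tx_i^T(\beta_k^*-\beta_0)$ and $\|\delta\|^2=\sum_i\delta_{iK_i}^2$. Under $\Pi$, given $\bx$, the parameters and the labels, $\|\varepsilon\|^2$ is noncentral chi-square. Its Laplace transform at $s$ is at most $\exp\{-s(n+\|\delta\|^2)+s^2(n+2\|\delta\|^2)\}$, and it increases stochastically with $\|\delta\|^2$. Hence
\begin{equation}\label{chi}
\Pi(\|\delta\|^2\ge u,\ \|\varepsilon\|^2\le n+u/2\,|\,\bx)\le\exp\Big\{-\frac{u^2}{16(n+2u)}\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{curse}]
We show that the sloping face of $\mathcal X$ must be fitted by narrow kernels. By Theorem \ref{capacity} these are spread over many $\theta$-clusters, each of which adds posterior variance. Take $n$ large and set
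\[
h=n^{-1/(p+3)},\qquad t=h\log^3n,\qquad\sigma=t\sqrt{\log n},\qquad r=2\sigma\sqrt{\log n},
\]
so that $nh^p=h^{-3}$. Let $u_i=\sum_lx_{il}$, and call $\{1-t<u_i\le1\}$ the \emph{layer}. Let $\Omega$ be the event that all $x_i\in\mathcal X$, all $|y_i|\le\log n$, at least $nt/2$ observations lie in the layer, and every set
\begin{equation}\label{slab}
\{(x,y):\|x-\mu\|\le r,\ |y-\tx^T\beta|\le u\},\qquad\mu\in\mathbb R^p,\ \beta\in\mathbb R^{p+1},\ 0<u\le\infty,
\end{equation}
contains at most twice its expected number of observations plus $C\log n$. These sets form a Vapnik--Chervonenkis class. For any such class the last property has probability tending to one, by the relative deviation inequality \cite[Theorem 5.1]{bbl}. The layer has probability at least $t$. So $\Omega$ has probability tending to one. On $\Omega$, every ball of radius $r$ contains $\lessapprox h^{-3}$ of the $x_i$.

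\emph{Step 1: the marginal likelihood.} Let $s=h\sqrt{\log n}$, and let $z_1,\ldots,z_Q$ be the points of $h\mathbb Z^p$ within $s\log n$ of $\mathcal X$. Then $Qh^p\le\operatorname{vol}(\mathcal X)(1+Ch\log^2n)$. Let $\phi_s$ be the $N(0,s^2I)$ density. Poisson summation and the normal tail bound give $\sum_jh^p\phi_s(x-z_j)\ge1-1/n$ on $\mathcal X$. Consider the parameters with $V_1^\theta\ge1-1/n$ and $\|\theta_1^*-\theta_0\|\le n^{-2}$ such that, for each $j\le Q$,
\[
(Q-j+1)V^\psi_{j|1}\in[1-n^{-2},1]
\]
and the means and variances in $\psi^*_{j|1}$ are within $n^{-3}$ of $z_j$ and $s^2$. They have $p^\psi_{j|1}\ge(1-n^{-2})/Q$. On $\Omega$, their density at each observation is at least $1-Ch\log^2n$ times the true density. Their prior probability is at least $\exp\{-CQ(\log n+s^{-2})\}\ge e^{-Cnh}$. Thus \eqref{transfer} holds with
\[
\eta=Cnh\log^2n=o(nt),
\]
and any event with $\Pi(A\cap\Omega)\le e^{-2\eta}$ fails a posteriori.

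\emph{Step 2: narrow kernels.} Call an atom $\psi$ \emph{narrow} if $\sum_l\tau_l\le\sigma^2$, and \emph{wide} otherwise. Under $\Pi$, given parameters and labels, the observations are independent. If $i$ has a wide atom, $u_i$ is normal with standard deviation above $\sigma$. At any point at most $2\sqrt{\log n}$ standard deviations above the mean, a shift by $t$ to the right lowers the density by a factor of at most $e^3$. Therefore
\[
\Pr(1-t<u_i\le1)\le e^3\Pr(u_i>1)+n^{-2},
\]
and so $E[(1+e^{-3})^{1(1-t<u_i\le1)}1(u_i\le1)]\le1+n^{-2}$. It follows that $\Omega$ occurs together with $q$ or more wide observations in the layer with $\Pi$-probability at most $2(1+e^{-3})^{-q}$. A posteriori there are at most $C\eta$ of them.

Call $i$ \emph{atypical} if one of its $p+1$ standardized residuals under its own atom exceeds $2\sqrt{\log n}$ in absolute value, or if its response variance exceeds $n^2$ while $|y_i|\le\log n$. This has conditional probability at most $C(\log n)/n$. The number of atypical observations therefore has exponential moment at most $n^C$, and a posteriori it is at most $3\eta$.

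So a posteriori the set $I$ of typical observations with narrow atoms has $|I|\ge nt/3$. Each $x_i$, $i\in I$, is within $r$ of the mean of its atom. In particular,
\begin{equation}\label{kpsi}
k_\psi\gtrapprox nh^4 .
\end{equation}
The inverse gamma prior gives a narrow atom probability at most $e^{-c/\sigma^2}$. Thus $q$ or more occupied atoms are narrow with $\Pi$-probability at most $(ne^{-c/\sigma^2})^q$. A posteriori their number is at most $C\eta\sigma^2\lessapprox nh^3$.

\emph{Step 3: extreme regression parameters.} Here $\Lambda=\infty$, so we must discard clusters with large $\lambda(\theta)$. Put $\rho(\theta)=(1+\|\beta\|^2)/\tau$ and $\rho_n=h^{-4}\log^an$, with $a$ chosen below. Call $\theta$ \emph{regular} if $\rho(\theta)\le\rho_n$ and $\tau\le n^2$.

Let $\beta'$ be the vector of slopes. The set \eqref{slab} has true probability at most $Cr^{p-1}u/(1+\|\beta'\|)$. To see this, integrate first over $y$ if $\|\beta'\|\le1$. Otherwise integrate first over the coordinate with the largest slope, and use that $\sup_xf_0(y,x)$ is integrable in $y$.

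The members of $I$ in one $\psi$-cluster lie in one such set, with $u=2\sqrt{\tau\log n}$. If there is any such member, then $\tau\le n^2$ and the intercept is at most $\log n+\|\beta'\|+u$ in absolute value. Hence $\rho(\theta)\le C\{1+(1+\|\beta'\|^2)/\tau\}\log^2n$. If $\theta$ is not regular, it follows that $u/(1+\|\beta'\|)\lessapprox\rho_n^{-1/2}$. By Step 2, the number of $i\in I$ with an irregular parameter is
\[
\lessapprox nh^3(nh^{p-1}\rho_n^{-1/2}+1)=nh\log^{-a/2}n+nh^3 .
\]
The implied power of $\log n$ does not depend on $a$. Fix $a$ so large that this number is $o(nt)$.

If $\theta$ is regular, then $1/n\le\tau\le n^2$ and $\|\beta\|^2\le n^3$. On a ball of radius $n^{-C}$ about $\theta$, each log kernel changes by at most $1/n$ and the prior density is at least $e^{-C\rho_n}$. So $\lambda(\theta)\le C\rho_n$ on $\Omega$. By \eqref{cap} and Lemma \ref{gaps}, a posteriori all inner labels in regular $\theta$-clusters are at most $M_n=C\rho_n$. Also $\alpha\le C\eta$ a posteriori by \eqref{transfer}. Lemma \ref{gaps} then gives $\max_iK_i\le k_\theta+C(1+\alpha)\log n\le2n$ a posteriori.

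\emph{Step 4: the weights.} For $k\le2n$ with $\theta_k^*$ regular, let $A_k$ be the set of $i$ such that $x_i$ is within $r$ of the mean of some $\psi^*_{j|k}$, $j\le M_n$. For other $k$ let $A_k=\emptyset$. On $\Omega$, $|A_k|\lessapprox h^{-7}$. By Steps 2 and 3, $Z=\#\{i:i\in A_{K_i}\}$ is at least $nt/4$ a posteriori. Hence $k_\theta\ge Z/\max_k|A_k|\gtrapprox nh^8$, which is the first claim.

The sets $A_k$ depend only on the parameters and $\bx$. Given these, the $K_i$ are independent under $\Pi$ with probabilities $w_k(x_i)$. With $U=\sum_k\sum_{i\in A_k}w_k(x_i)$, we get $Ee^{Z-2U}\le1$ under $\Pi$. So a posteriori $U\ge Z/2-\eta\ge cnt$. Let $n_k=\#\{i:K_i=k\}$. Since $\sum_{k\le2n}(1+n_k)\le3n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{trace}
\sum_{k\le2n,\ \theta_k^*\text{ regular}}\frac{\sum_iw_k(x_i)^2}{1+n_k}\ge\frac{U^2}{3n\max_k|A_k|}\gtrapprox nh^9 .
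\end{equation}

\emph{Step 5: the loss.} Condition on the data, the labels and all parameters except $\beta_1^*,\ldots,\beta^*_{2n}$. These vectors are then independent and normal, with covariances
\[
\tau_k^*\Big(\mathbf C_y+\sum_{i:K_i=k}\tx_i\tx_i^T\Big)^{-1}\succeq\frac{c\,\tau_k^*}{1+n_k}I .
\]
Since $\|\tx_i\|\ge1$, the vector $(E(Y|x_i,P))_{i\le n}$ is Gaussian with a covariance of trace at least
\[
c\sum_{k\le2n}\frac{\tau_k^*\sum_iw_k(x_i)^2}{1+n_k}.
\]
This quantity depends only on the conditioning variables. By \eqref{trace} it is a posteriori $\gtrapprox nh^9$ if $\tau$ is known. Otherwise it is $\gtrapprox nh^{13}$, because regular parameters have $\tau\ge1/\rho_n$. Now \eqref{small} with $\epsilon=1/\log n$ gives the bounds on $\ell_n$.

\emph{Step 6: the regret.} Let $\tau$ be known. Under the same conditioning, and when $\max_iK_i\le2n$, the covariance of $(\delta_{iK_i})_{i\le n}$ has trace at least $c\sum_kn_k/(1+n_k)\ge ck_\theta$. So a posteriori $\|\delta\|^2\ge u$, where $u=nh^8/\log^Cn$. For $p\ge14$, $u/\sqrt n$ grows like a power of $n$. The event $\Omega'=\{\|\varepsilon\|^2\le n+u/2\}$ therefore has true probability tending to one. Since $e^{-R_n(\theta_0)}=m(\by|\bx)/f_0(\by|\bx)$, \eqref{chi} gives
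\[
E_0\big[1_{\Omega'}\,e^{-R_n(\theta_0)}\,\Pi(\|\delta\|^2\ge u|\by,\bx)\big]\le e^{-cu^2/n}.
\]
By Markov's inequality, $R_n(\theta_0)\ge cu^2/n\gtrapprox nh^{16}$ with probability tending to one. For the upper bound, Step 1 gives $R_n(\theta_0)\le\eta+\log\{m(\bx)/f_0(\bx)\}$ on $\Omega$. The last term exceeds $\log n$ with probability at most $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gamma}]
(a) We compare each state with those obtained by halving $\gamma$ and splitting every $\theta$-cluster. Fix $\cT$ and put
\[
Z_q(\gamma)=\gamma^{k_\psi}\nu(q)\sum_{|\cS|=q}\prod_S\B(|S|,\gamma)m_y(S),\qquad Z(\gamma)=\sum_qZ_q(\gamma),
\]
where $\cS$ ranges over coarsenings of $\cT$. Let $\gamma\ge1$. For $1\le s\le n$,
\[
\B(s,\gamma)=\frac{(s+\gamma)(s+\gamma+1)}{s\gamma}\B(s+1,\gamma+1)\le2(n+\gamma+1)\sup_vv^s(1-v)^\gamma.
\]
Together with \eqref{beta} and \eqref{split}, this gives, for any split of $S$,
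\[
\B(|S|,\gamma)m_y(S)\le n^C\gamma e^\Lambda\,\B(|S'|,\gamma/2)m_y(S')\,\B(|S''|,\gamma/2)m_y(S'').
\]
One part may be empty, in which case its factors are omitted.

Write $\gamma^{k_\psi}$ as the sum of $(\gamma/2)^{k_\psi}$ over the two-colourings of the blocks of $\cT$, and split each $S$ by colour. The resulting partition has between $q$ and $2q$ blocks. It arises from at most $(2q)^{2q}$ pairs of a partition and a colouring. Using \eqref{nu},
\[
Z_q(\gamma)\le(n^C\gamma e^\Lambda)^qZ(\gamma/2).
\]
The gamma density $g$ with shape $a_1$ and rate $a_2$ satisfies $g(\gamma)=2^{a_1-1}e^{-a_2\gamma/2}g(\gamma/2)$. For $\bar\gamma_q=C'q(\Lambda+\log n)$ with $C'$ large, we obtain
\[
\Pi(k_\theta=q,\gamma>\bar\gamma_q|\cT,\by,\bx)\le2^{a_1}\sup_{\gamma>\bar\gamma_q}(n^C\gamma e^\Lambda)^qe^{-a_2\gamma/2}\le n^{-2}.
\]
So $\gamma\le C'k_\theta(\Lambda+\log n)$ with posterior probability at least $1-1/n$. Apply \eqref{cap} conditionally on $\gamma$ and sum over $S$.

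(b) Substituting $\B(s,\gamma)=\int_0^\infty(1-e^{-t})^{s-1}e^{-\gamma t}dt$ gives, for $\cT=\cT_0$ and $|S|=s$,
\[
b(S)=s!\int_0^\infty\frac{\varphi(t)^{s-1}}{(1+t)^2}dt,\qquad
\nu(q)=\frac{q!\,v_q}{\Gamma(n)},\qquad v_q=\int_0^\infty\frac{(1-e^{-t})^{n-1}}{(1+t)^{q+1}}dt,
\]
where $\varphi(t)=(1-e^{-t})/(1+t)$. This function has a unique, nondegenerate maximum $\varphi_*$, at $e^t=2+t$. By Laplace's method, $c(1/2)_s\le\varphi_*^{-s}b(S)\le C(1/2)_s$ for all $s\ge1$. The $v_q$ decrease in $q$ and are at most one. Integrating over a unit interval starting at $\log(en/q)$ gives $v_q\ge\{c/\log(en/q)\}^{q+1}$.

Let $\bar m(S)=m_y(S)/\prod_{i\in S}f_y(y_i|x_i,\theta_0)$, which has true mean one. The probability that $k_\theta=q$ is proportional to
\[
Z_q=\frac{v_q}{n!}\sum_{(S_1,\ldots,S_q)}\prod_l\varphi_*^{-|S_l|}b(S_l)\bar m(S_l),
\]
summed over ordered partitions into nonempty sets. Since $(1/2)_s\le s!$, we have $E_0Z_q\le C^q\binom{n-1}{q-1}$. Thus for small fixed $\epsilon$, with probability tending to one,
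\begin{equation}\label{few}
\sum_{q\le\epsilon n}Z_q\le\exp\{Cn\epsilon\log(1/\epsilon)\}.
\end{equation}

For a lower bound on the total, allow empty sets among $S_1,\ldots,S_q$. This counts each ordered partition with at most $q$ blocks at most $2^q$ times. The formula for Dirichlet moments gives
\[
\sum_{j\le q}Z_j\ge c^qv_q\frac{(q/2)_n}{n!}\,E\prod_{i=1}^n\frac{\sum_l\xi_lf_y(y_i|x_i,\theta_l)}{f_y(y_i|x_i,\theta_0)},
\]
where $\xi\sim Dirichlet(1/2,\ldots,1/2)$ and the $\theta_l$ are independent draws from $P_{0\theta}$. Fix a small $w>0$, and let $q$ be the even integer nearest $w^{3/2}n$. Then $(q/2)_n/n!\ge(n/q)^{q/2-1}$. Restrict the expectation to
\[
\xi_1\ge1-w,\qquad\|\beta_1-\beta_0\|\le w,\qquad\|\beta_l-\beta_0\|\le1\quad(l\ge2).
\]
This event has probability at least $c^qw^{q/2+p+1}$. On it the mixture density is at least half of $f_1=f_y(\cdot|x_i,\theta_1)$, and is within $Cw$ of the true density in $L^2(1/f_1)$. Bounding Kullback--Leibler divergence by chi-square divergence, each log ratio has true mean at least $-Cw^2$. Each is also at most $C(1+|\varepsilon_i|)$ in absolute value. By Jensen's and Chebyshev's inequalities, with probability tending to one,
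\[
\log\sum_jZ_j\ge q\log\frac{c\sqrt{nw/q}}{\log(en/q)}-Cnw^2-O(\log n),
\]
where $c$ and $C$ do not depend on $w$. Since $\sqrt{nw/q}\to w^{-1/4}$, the right side eventually exceeds $w^{3/2}n/2$ if $w$ is small enough. Choosing $\epsilon$ small in \eqref{few} proves the first claim. The same argument with $\bar m\equiv1$ proves the second.
\end{proof}

\begin{proof}[Proof of Corollary \ref{compact}]
Steps 1 and 2 of the proof of Theorem \ref{curse} hold for the restricted prior. They also hold under (S), on confining $\gamma$ to $[1,2]$ in Step 1. So \eqref{kpsi} gives $k_\psi\gtrapprox n^{(p-1)/(p+3)}$. On $\Omega$ we now have $\Lambda\le C\log n$. Apply \eqref{cap} and Theorem \ref{gamma}(a).
\end{proof}

For Theorem \ref{protect} we bound $\Pi(\cT|k_\theta=q)$ by a quantity free of $q$, and then show that few $\theta$-clusters nearly attain it. Fix $\cT$. For a measure $G$ on $(0,1)$, call $\int-\log(1-v)\,dG$ its \emph{cost}. For $G$ of finite cost define
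\[
L(G)=\exp\Big\{\int\log(1-v)\,dG\Big\}\prod_{T\in\cT}\int v^{|T|}dG,\qquad L^*=\sup_GL(G).
\]
Each of these moments is at most the cost, so $0<L^*<\infty$. Let $W_q=\sum_{|\cS|=q}\prod_Sb(S)$, summed over coarsenings of $\cT$. Define the Stirling numbers by $(\alpha)_n=\sum_qc_{n,q}\alpha^q$.

\begin{lemma}\label{envelope}
For every law $H$ on $(0,\infty)$ and every $q$, $W_q\le n^Cc_{n,q}L^*/n!$, where $C$ is absolute.
\end{lemma}

\begin{proof}
We use a Poisson representation, in the spirit of \cite{jlp}. For $a>0$ and $0<z<1$, let $(v_j,\gamma_j)$ be a Poisson process on $(0,z)\times(0,\infty)$ with intensity
\[
\mu(dv,d\gamma)=a\,v^{-1}(1-v/z)^{\gamma-1}(1-v)^{-\gamma}\,dv\,H(d\gamma).
\]
Then $\int\gamma^{k_S}v^{|S|}(1-v)^\gamma d\mu=az^{|S|}b(S)$. Since $1-(1-v)^\gamma=\sum_{s\ge1}(\gamma)_sv^s(1-v)^\gamma/s!$ and $(\gamma)_s\B(s,\gamma)=(s-1)!$,
\[
\int\{1-(1-v)^\gamma\}d\mu=a\sum_{s\ge1}\frac{z^s}{s}=-a\log(1-z).
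\]
So $G=\sum_j\gamma_j\delta_{v_j}$ has finite cost almost surely, and $E\prod_j(1-v_j)^{\gamma_j}=(1-z)^a$. Expand the product over $T$ in $L(G)$, and group the terms by which blocks use the same point. The multivariate Mecke formula \cite[Theorem 4.4]{lp} gives
\begin{equation}\label{mecke}
z^n(1-z)^a\sum_ja^jW_j=E\,L(G)\le L^*.
\end{equation}
The polynomial $(a)_n$ has real roots, so the ratios $c_{n,j}/c_{n,j+1}$ increase in $j$. They run from $(\sum_{i<n}1/i)^{-1}$ to $\binom n2$. Hence some $a\in[1/n,n^2]$ makes $j=q$ a maximizer of $c_{n,j}a^j$, and then $c_{n,q}a^q\ge(a)_n/n$. For this $a$,
\[
\max_zz^n(1-z)^a\ge\B(n+1,a+1)=\frac{n!\,a}{(a)_n(n+a)(n+a+1)}\ge n^{-C}\frac{n!}{(a)_n}.
\]
Keep only the term $j=q$ in \eqref{mecke}.
\end{proof}

The next lemma uses moment matching, as in \cite{gv01}.

\begin{lemma}\label{compress}
For $v_0\in[1/n,1/2]$ there is a measure $G$ on $[v_0,1-1/n]$ with at most $C\log^2n$ atoms, total mass at most $3n/v_0$, and $L(G)\ge ce^{-nv_0}L^*$.
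\end{lemma}

\begin{proof}
Start with $L(G)\ge L^*/2$. Among the multiples of $G$, the one with cost $k_\psi\le n$ maximizes $L$, so assume this cost. Move all mass above $1-1/n$ to that point. This lowers the cost and multiplies the product of moments by at least $(1-1/n)^n\ge1/4$. Move mass at $v<v_0$ to $v_0$, multiplying it by $v/v_0$. No moment of order at least one decreases. The cost rises by at most $nv_0$, because $-\log(1-v_0)\le v_0(1+v_0)$. The total mass is now at most $2n/v_0\le2n^2$.

In the variable $s=-\log v\in[1/n,\log n]$, divide the range of $G$ into $O(\log n)$ intervals, each contained in some $[u,2u]$. For $j\ge0$, $|e^{-js}|\le1$ on the complex disc with centre and radius $3u/2$. By Cauchy's estimate, the Taylor polynomial of degree $d$ about $3u/2$ has error at most $3^{-d}$ on $[u,2u]$.

By Carath\'eodory's theorem, replace $G$ on each interval by at most $d+3$ atoms that preserve the cost and the integrals of $1,s,\ldots,s^d$. For $d=\lceil C\log n\rceil$, every moment $\int v^jdG$ changes by at most $4n^23^{-d}\le1/(4n)$. Finally add mass $1/n$ at $1-1/n$. This adds at least $1/(4n)$ to every moment of order at most $n$, at cost $(\log n)/n$.
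\end{proof}

\begin{proof}[Proof of Theorem \ref{protect}]
Under (S), let $W_q$ denote the prior average of $W_q(\gamma)$. Lemma \ref{envelope} still holds for it. Since $\Pi(k_\theta=q)=\nu(q)c_{n,q}$, that lemma and \eqref{nu} give, for every $Q\ge1$,
\begin{equation}\label{ratio}
\Pi(k_\theta=q|\cT)=\frac{\nu(q)W_q}{\sum_j\nu(j)W_j}\le\Pi(k_\theta=q)\,\frac{n^{CQ}L^*}{\sum_{j\le Q}W_j}.
\end{equation}
For $G=\sum_{l\le Q}g_l\delta_{v_l}$, with the $v_l$ not necessarily distinct, expanding $L$ gives
\begin{equation}\label{expand}
L(G)\le\sum\ \prod_{l:S_l\ne\emptyset}g_l^{k_{S_l}}v_l^{|S_l|}(1-v_l)^{g_l}.
\end{equation}
The sum is over assignments of the blocks of $\cT$ to $S_1,\ldots,S_Q$. Each partition arises at most $Q^Q$ times.

Under (H), take $G$ from Lemma \ref{compress} with $v_0=1/n$, so that $Q\le C\log^2n$ and $g_l\le3n^2$. Let $\gamma\in[g_l+1,g_l+2]$. By $1-v_l\ge1/n$ and \eqref{beta}, the $l$th factor in \eqref{expand} is at most $n^3\gamma^{k_{S_l}}\B(|S_l|,\gamma)$. This interval has $H$-probability at least $n^{-C}$, so the factor is at most $n^Cb(S_l)$. Hence $cL^*\le(Qn^C)^Q\sum_{j\le Q}W_j$, and \eqref{ratio} gives $\Delta=C\log^3n$.

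Under (S), take $v_0=n^{-1/3}/2$, so that the mass is at most $6n^{4/3}$. For $\gamma\in[n^{2/3},n^{2/3}+1]$, round each $g_l$ up to a multiple of $\gamma$. This raises the moments and adds at most $Cn^{2/3}\log^3n$ to the cost. The result consists of at most $Q=Cn^{2/3}$ atoms of mass $\gamma$. By \eqref{beta} and \eqref{expand},
\[
e^{-Cn^{2/3}\log^3n}L^*\le(Qn)^Q\sum_{j\le Q}W_j(\gamma).
\]
The interval for $\gamma$ has prior probability at least $e^{-Cn^{2/3}}$. So \eqref{ratio} gives $\Delta=Cn^{2/3}\log^3n$.

Given $\cT$, the covariates are independent of $\cS$. Hence $\Pi(k_\theta\ge q|\bx)\le e^\Delta\Pi(k_\theta\ge q)$. For $s=c/\log n$, the prior satisfies
\[
E(1+s)^{k_\theta}=E\prod_{i=0}^{n-1}\Big(1+\frac{s\alpha}{\alpha+i}\Big)\le(1+s)E(en)^{s\alpha}\le C .
\]
This completes the proof of \eqref{dom}.

For sharpness, note that $k_\theta=n$ implies $\cT=\cT_0$. So \eqref{dom} with $q=n$ gives $\Pi(\cT_0)\ge e^{-\Delta}$. Under (S),
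\[
\Pi(\cT_0|\cS,\gamma)=\prod_S\prod_{i=0}^{|S|-1}(1+i/\gamma)^{-1}.
\]
If $k_\theta\le q\le n/2$, at least $n/2$ factors have $i\ge\lfloor n/(2q)\rfloor\ge n/(4q)$. For $\gamma\le n/\sqrt q$ the product is then at most $e^{-cn/\sqrt q}$. Larger $\gamma$ have prior probability at most $Ce^{-cn/\sqrt q}$. Thus $\Pi(k_\theta\le q|\cT_0)\le Ce^{\Delta-cn/\sqrt q}$. This tends to zero when $q$ is a small multiple of $n^{2/3}/\log^6n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{regret}]
By \eqref{occam},
\[
m(\by|\bx)=E\Big[\prod_Sm_y(S)\Big|\bx\Big]\ge E[e^{-k_\theta\lambda(\theta)}|\bx]\prod_if_y(y_i|x_i,\theta),
\]
where the expectation is over $\cS$ given $\bx$, with $\by$ held fixed. By \eqref{dom}, $\Pi(k_\theta\le C\log^4n|\bx)\ge1/2$. Since $\lambda(\theta)\ge1$, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rate}]
On $\Omega=\{\max_i|y_i|\le\log n\}$ we have $\lambda(\theta_0)\le C\log n$. Corollary \ref{regret} gives the regret bound. It also shows that \eqref{transfer} holds conditionally on $\bx$ with $\eta=C\log^5n$. By \eqref{dom}, $\Pi(k_\theta\ge q|\bx)\le e^{-2\eta}$ for $q=C\log^6n$, which proves the bound on $k_\theta$.

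For fixed $\alpha$ and $N\ge2q$, Lemma \ref{gaps} then gives $\Pi(\max_iK_i\ge N|\bx)\le2e^{-2\eta}$ for large $n$. As in Corollary \ref{inner}, the truncation error is at most $(en)^\alpha\Pi(\max_iK_i\ge N|\by,\bx)$. By \eqref{transfer} it tends to zero in probability.

Now let $\tau$ be known. Using \eqref{chi} with $u=C\sqrt{n\eta}$ in \eqref{transfer} gives $\|\delta\|^2\le C\sqrt{n\eta}$ a posteriori. Given $\bx$, the $\beta_k^*$ follow their normal prior independently of the weights. So for $A=C\eta$,
\[
E\Big[\sum_{i,k}w_k(x_i)\delta_{ik}^2\,1(\delta_{ik}^2>A)\Big|\bx\Big]\le Cne^{-cA}\le e^{-2\eta},
\]
and this sum is at most one a posteriori. Also $Ee^{-X}\le e^{-EX/2}$ for $X\in[0,1]$. Applying this to the conditionally independent variables $\min(\delta_{iK_i}^2,A)/A$ gives
\[
E\Big[\exp\Big\{\frac1{2A}\sum_{i,k}w_k(x_i)\min(\delta_{ik}^2,A)-\frac{\|\delta\|^2}{A}\Big\}\Big|\bx\Big]\le1 .
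\]
So the exponent is at most $2\eta$ a posteriori. By Jensen's inequality, a posteriori
\[
n\ell_n\le\sum_{i,k}w_k(x_i)\delta_{ik}^2\le1+2\|\delta\|^2+4A\eta\lessapprox\sqrt n .\qedhere
\]
\end{proof}

\section*{Appendix B. Posterior Sampling under the Heavy-Tailed Hyperprior}

Let $\zeta_k\sim Gamma(1,1)$ and $\gamma_k|\zeta_k\sim Gamma(1,\zeta_k)$, in the shape-rate parametrization. Then $\gamma_k$ has density $(1+\gamma)^{-2}$, which satisfies (H) with $\kappa=2$. In the blocked Gibbs sampler of \cite[Appendix B]{burns}, only the last step changes. For $k=1,\ldots,N$, it is replaced by
\begin{align*}
\gamma_k|\zeta_k,\mathbf p_k^\psi&\sim Gamma\Big(M,\ \zeta_k-\sum_{j=1}^{M-1}\log(1-V^\psi_{j|k})\Big),\\
\zeta_k|\gamma_k&\sim Gamma(2,\ 1+\gamma_k).
\end{align*}
Corollary \ref{inner} does not apply to this prior. Some $\theta$-cluster holds at least $k_\psi/k_\theta$ $\psi$-clusters, so $M$ must grow with the complexity of the covariates.

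\end{document}
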